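# Directional Clustering without Initialisation: Global Convergence of Least-Squares Cluster Assignment

Claude

*Autonomous unpublished manuscript*

***Abstract*—Clustering methods that alternate between assigning features and updating centres, such as k-means, have stable wrong fixed points even for very well separated clusters. Their guarantees therefore usually require a good initialisation. We study a different assignment rule, proposed by Blumensath for directional clustering, in which each feature is regressed on all centres jointly and is given to the centre with the largest coefficient. We show that this rule removes the traps, for any number $K$ of linearly independent centres. For separated Gaussian clusters, every wrong fixed point of the population iteration is unstable, and a damped iteration finds the clusters from almost every start. For an arbitrary finite data set whose relative noise level in spectral norm is at most $c/(K\log K)$, a damped and randomly perturbed iteration finds the clusters from every invertible starting matrix. The number of iterations is polynomial in $K$. It does not depend on the number of features, their dimension, the cluster sizes or the conditioning of the centres. The noise bound is sharp for this algorithm up to the logarithm, and the perturbation cannot be omitted.**

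***Index Terms*—Clustering, hard thresholding, k-means, matrix factorisation, global convergence, determinant maximisation**

## I. Introduction

In directional clustering, each of $N$ features in $\mathbb R^M$ is a noisy multiple of one of $K\ge2$ unknown centres. In matrix form,

$$X=X^\star+E,\qquad X^\star=D^\star S^\star, \tag{1}$$

where $S^\star$ has $K$ rows and 1-sparse columns. The task is to find the position of the non-zero entry in each column. Blumensath [1] approached it through the problem

$$\min_{D,S}\|X-DS\|_F\quad:\quad S\text{ has 1-sparse columns}. \tag{2}$$

His algorithm computes unconstrained coefficients, thresholds them and refits the centres. The coefficients come either from a gradient step or from a full least-squares fit.

The least-squares version performed best at all but the highest noise level in [1, Tables I and II]. The theory in [1] covers only the gradient version, and it does not say whether the limit is the right clustering. Conditions on the features that guarantee correct clustering are left there as an open problem.

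We give such conditions, and they require no closeness of the initial centres to the true ones. The least-squares rule turns out to ascend a determinant. All wrong stationary points of this objective are strict saddles, provided that the assignments are smoothed, either by Gaussian noise in the features or by a small perturbation in the algorithm.

### A. Relationship to k-means and EM

Lloyd's algorithm recovers separated clusters from a good initialisation [2]–[4]. It also has spurious local minima under strong separation [5]. Randomly initialised EM and Lloyd iterations can fail with probability $1-e^{-\Omega(K)}$ [6], [7].

Global guarantees are known for two components [8], for univariate mixtures with free weights [9], for gradient EM with order $K\log K$ fitted components [10], and for k-means supplemented by explicit split and merge operations [7]. We know of no earlier global guarantee, for general $K$, for a hard-assignment iteration that keeps exactly $K$ centres and never seeds, splits or replaces them.

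For orthonormal centres and equal cluster sizes, our noise condition matches the separation used by Kumar and Kannan [2] up to a factor $\log K$. Methods with a dedicated initialisation tolerate more noise [3], and cluster directions can also be extracted one at a time [11]. Our contribution is that the alternating iteration needs no such stage.

### B. Relationship to determinant maximisation

The closest idea is Kong's DMI-clustering [12], which maximises the determinant of the matrix of cluster sums. Its k-cofactors heuristic is an unweighted relative of the iteration studied here. Kong proves affine invariance, characterises local maxima by a fixed point condition, and shows that the *global* maximiser is correct for noiseless data. We are concerned with the other fixed points and with the dynamics. Log-determinant objectives are also standard in independent component analysis, and our two-cluster instability test resembles the pairwise stability conditions of [13].

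### C. Relationship to stochastic optimisation

We use several known techniques. The damped iteration is a generalised conditional gradient method [14]. Gaussian smoothing was used to remove shallow local minima in [15]. Escape from strict saddles by means of noise follows [16], [17]. Our curvature bound uses the Gaussian rotation argument of Maurey and Pisier [18].

## II. The approach

### A. Updating the centres and the assignment

We first reduce the features to $K$ dimensions by an SVD, so that $D$ is square and the least-squares coefficients are $D^{-1}X$. Let $P$ be the projection onto matrices with 1-sparse columns. It keeps the first entry of largest magnitude in each column. The least-squares iteration of [1] is

$$\bar S=P(D^{-1}X),\qquad D\leftarrow X\bar S^T(\bar S\bar S^T)^{-1}.$$

A rescaling is needed to fix the scale of each centre, and [1] tests several. We use one that is not among those tested: the rows of $\bar S$ are scaled to unit length *after* thresholding. The iteration then becomes $D\leftarrow\tilde T(D)$, where

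$$T(D)=X\,P(D^{-1}X)^T,\qquad \tilde T(D)=T(D)\,\big[\operatorname{diag}(D^{-1}T(D))\big]^{-1/2}. \tag{3}$$

Here $\operatorname{diag}$ sets the off-diagonal entries to zero. The maps $T$ and $\tilde T$ have the same fixed points, because at a fixed point of either the bracketed matrix is the identity.

### B. Algorithm

For arbitrary data we damp the update and perturb the coefficients. Put

$$r(D)=\|D\|_F+\|D^{-1}\|_F,\qquad \omega(D)=\min\{1,\,100K^2/r(D)^2\}.$$

1. **Input:** $X$, $K$, a step size $\mu$, a perturbation level $\tau$ and any invertible $K\times K$ matrix $D_0$.
2. Let $\hat X$ have the $K$ leading right singular vectors of $X$ as its rows. Thus $\hat X=BX$, where $B$ projects onto the leading left singular vectors and divides by the singular values.
3. For $t=0,1,\dots$:
   - a) Draw a $K\times K$ standard Gaussian matrix $Z$. If $\|Z\|_F>\mu^{-1/4}$, set $D_{t+1}=D_t$ and skip b) and c).
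   - b) Assign the features: $\bar S=P\big((D_t^{-1}+\tau Z^T)\hat X\big)$.
   - c) Update the centres: $D_{t+1}=D_t+\mu\,\omega(D_t)\,(\hat X\bar S^T-D_t)$.

The factor $\omega$ and the rare skipped steps keep $D_t$ invertible. Each iteration costs $O(NK^2)$ operations.

### C. Comparison to nearest-centre assignment

In the typical k-means trap, two centres share one cluster while a third covers two clusters. Nearest-centre assignment leaves this configuration alone. Under the least-squares rule, the two similar centres make $D$ nearly singular. Features of the poorly fitted clusters then have very large coefficients on the duplicated centres and are reassigned to them.

This is only an intuition. The rule has other wrong fixed points, at which $D$ is well conditioned and several clusters are spread over several labels. Most of the analysis is needed to deal with these.

## III. Fixed points and global convergence

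### A. Notation

- $\|\cdot\|$ is the Euclidean or spectral norm, $\langle\cdot,\cdot\rangle$ is the Euclidean or Frobenius inner product, and $\sigma_K$ is the $K$-th singular value.
- $u_1,\dots,u_K$ are the standard basis vectors. $\Pi$ denotes a signed permutation matrix.
- For invertible $D$, we write $V=D^{-1}$ and $W=V^T$. The columns of $V$ are $b_1,\dots,b_K$, and $m_j=\|b_j\|_\infty$.
- $\varphi(y)=\frac12\|y\|_\infty^2$. This function is convex, and $\nabla\varphi=P$ almost everywhere.
- $O(\cdot)$ hides absolute constants. We write $\mathrm{poly}$ for a positive quantity bounded by a fixed power of $K$.

We choose a small absolute constant $\gamma$, then a sufficiently small $c_1$, then a sufficiently small $c$, and finally a large $C$. The constants in $O(\cdot)$ do not depend on these choices. We set $\theta=\gamma/\sqrt K$.

### B. Summary of main results

In model (1), call feature $i$ *clean* if $\|Be_i\|<\frac12\|Bx_i^\star\|$, where $e_i$ and $x_i^\star$ are the columns of $E$ and $X^\star$. Call $D$ *correct* if, up to one relabelling of the clusters, $P(D^{-1}\hat X)$ assigns every clean feature to its true cluster.

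**Theorem 1.** *Let $X=X^\star+E$ be any matrix of the form (1), with $X^\star$ of rank $K$ and*

$$\varepsilon:=\frac{\|E\|}{\sigma_K(X^\star)}\le\frac{c}{K\log K}. \tag{4}$$

*Run the algorithm from any invertible $D_0$, with $\tau=c_1/\sqrt{K\log K}$ and $0<\mu\le K^{-C}$. Put $L_0=K+K\|D_0\|_F^2-\log|\det D_0|$. Then, for every $n\ge L_0\mu^{-3/2}$,*

$$\frac1n\sum_{t<n}\Pr(D_t\text{ is not correct})\le\mu^{1/5}.$$

*In each cluster, the features that are not clean carry a fraction $O(K\varepsilon^2)$ of the energy $\sum_i\|x_i^\star\|^2$.*

For example, start from $D_0=I$ and return a uniformly chosen iterate. The result is correct with probability $1-\delta$ after a number of iterations polynomial in $K$ and $1/\delta$. If all features are clean, this is exact recovery. No randomness is assumed in the data.

For Gaussian clusters no perturbation is needed. Let $x=s(a_z+e)\in\mathbb R^K$, where $z\in\{1,\dots,K\}$ is a random label, $s\ne0$ is a random scale, and $a_1,\dots,a_K$ are linearly independent. Given $z=j$, let $e\sim N(0,\Sigma_j)$ be independent of $s$. Put $w_j=\mathbb E[s^2\mathbf 1_{z=j}]\in(0,\infty)$ and assume

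$$0\prec w_j\Sigma_j\preceq\sigma^2\sum_l w_la_la_l^T\quad\text{for all }j,\qquad \sigma\le\frac{c}{K\sqrt{\log K}}. \tag{5}$$

The population form of (3) is $T(D)=\mathbb E[xP(D^{-1}x)^T]$. Here we call $D$ *correct* if, up to relabelling, $P(D^{-1}x)$ misassigns a feature of any given cluster with probability at most $2Ke^{-1/(10\sigma^2)}$.

**Theorem 2.** *Assume (5).*

*(a) At every fixed point that is not correct, the Jacobians of $T$ and of $\tilde T$ each have a real eigenvalue of at least $2$.*

*(b) For every compact set of invertible matrices and every sufficiently small $\mu>0$, the iteration $D\leftarrow(1-\mu)D+\mu T(D)$ converges to a correct fixed point from Lebesgue-almost every start in that set.*

The third result shows that the logarithm is the only possible slack in (4) for this algorithm, and that the perturbation is necessary for arbitrary data.

**Theorem 3.** *Let $K\ge4$ be a power of two and let $0<\varepsilon<1/2$. There is a data set with $\|E\|=\varepsilon\sigma_K(X^\star)$, all of whose features are clean, and a start $D_0$ that splits every true cluster equally among the $K$ labels, such that the following hold.*

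*(a) For $\tau=0$ and small $\mu$, $D_0$ is an attracting fixed point of the update.*

*(b) For $\varepsilon=1/K$ and $\tau$ as in Theorem 1, the probability that all $D_t$ with $t\le\mu^{-2}$ give the same assignment as $D_0$ tends to one as $\mu\to0$.*

### C. The objective function

We first put the two models into a common form. In both there are finitely many indices $i$, partitioned into clusters $\mathcal C_j$, and jointly Gaussian pairs $(x_i,n_i)$, possibly degenerate. For $i\in\mathcal C_j$,

$$x_i=\xi_iu_j+e_i,\qquad y_i=Vx_i+n_i,\qquad \xi_i\ge0,\qquad\sum_{i\in\mathcal C_j}\xi_i^2=1. \tag{6}$$

From now on, $x_i$ and $e_i$ refer to these coordinates.

*Model I (Theorem 1).* Write $X^\star=A\Xi$, where $\Xi$ has 1-sparse columns and orthonormal rows. Changing the signs of features does not affect the iterates, so we may take $\Xi\ge0$. Weyl's inequality gives $\|BE\|\le\varepsilon/(1-\varepsilon)$. Since $BA\Xi=\hat X-BE$, the matrix $BA$ lies within this distance of an orthogonal matrix.

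The algorithm is equivariant under a common orthogonal transformation of $\hat X$, $D$ and $Z$. We may therefore assume

$$\|BA-I\|\le\tfrac32\varepsilon,\qquad\|\hat X-\Xi\|\le3\varepsilon.$$

Let the $x_i$ be the columns of $\hat X$, and let $n_i=\tau Z^Tx_i\sim N(0,\tau^2\|x_i\|^2I)$. Note that $\sum_ix_ix_i^T=I$. Summed over the features that are not clean, $\sum\xi_i^2=O(\|BE\|_F^2)=O(K\varepsilon^2)$. This proves the last statement of Theorem 1.

*Model II (Theorem 2).* We have $P(sy)=sP(y)$, and (3) is equivariant under invertible linear maps. Change coordinates so that $\sqrt{w_j}a_j=u_j$. This gives (6) with one index $j$ per cluster, $\xi_j=1$ and $n_j=0$. The vector $e_j$ is centred Gaussian, with positive definite covariance at most $\sigma^2I$.

In both models,

$$\|D-\Pi\|\le1/100\quad\Longrightarrow\quad D\text{ is correct}. \tag{7}$$

Indeed, $\|\Pi V-I\|\le1/99$. In Model I, a clean feature then satisfies $\|\Pi Vx_i-\xi_iu_j\|<0.55\,\xi_i$, so the $j$-th entry is the largest in magnitude. In Model II, a wrong label requires $\|Ve_j\|_\infty>0.48$, and the Gaussian tail bound applies.

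Define

$$F(W)=\sum_i\mathbb E\varphi(y_i),\qquad T(D)=\nabla F(W)=\sum_i\mathbb E[x_iP(y_i)^T],\qquad f(D)=T(D)-D.$$

In Model I, $T$ now denotes the mean of the perturbed update. The function $F$ is convex, and Gaussian averaging makes it smooth at invertible $W$. Since $\|y\|^2/K\le\|y\|_\infty^2\le\|y\|^2$,

$$\frac{\|W\|_F^2}{2K}\le F(W)\le\frac34\|W\|_F^2+\frac K2. \tag{8}$$

Let $\mathcal H=\nabla^2F(W)\succeq0$, and let $\mathcal L$ be the derivative of $D\mapsto W$. The Jacobian of $T$ is

$$J=\mathcal H\mathcal L,\qquad\text{where}\quad\langle\Delta',\mathcal L\Delta\rangle=-\operatorname{tr}(V\Delta V\Delta'). \tag{9}$$

Its eigenvalues are those of the symmetric operator $\mathcal H^{1/2}\mathcal L\mathcal H^{1/2}$, so they are real. With $F^*$ the convex conjugate of $F$, put

$$\Phi(D)=\log|\det D|-F^*(D),\qquad \operatorname{gap}(D)=F(W)+F^*(D)-K.$$

**Lemma 4.** *Write $f=f(D)$. If $0<\mu\le1$ and $\mu\|V\|_F\|f\|_F\le\frac12$, then*

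$$\Phi(D+\mu f)-\Phi(D)\ge\mu\operatorname{gap}(D)-\mu^2\|V\|_F^2\|f\|_F^2.$$

*If $\|\nabla^2F\|\le1/t$ on the segment from $W$ to $W-tf$, then $\operatorname{gap}(D)\ge t\|f\|_F^2/2$.*

*Proof:* The power series of the logarithm gives

$$\log\det(I+G)\ge\operatorname{tr}G-\|G\|_F^2\qquad\text{for }\|G\|_F\le\tfrac12. \tag{10}$$

Apply this with $G=\mu Vf$. Combine it with the convexity of $F^*$ and the identities $F^*(T(D))=\langle W,T(D)\rangle-F(W)$ and $\langle W,D\rangle=K$. This proves the first claim. The second follows from $F^*(D)\ge\langle W-tf,D\rangle-F(W-tf)$ and Taylor's theorem. ∎

To interpret $\Phi$, take finite data and $\tau=0$. Then $F(W)$ is the maximum of $\langle W,XS^T\rangle-\frac12\|S\|_F^2$ over $S$ with 1-sparse columns. Thus $\Phi$ is a relaxation of $\log|\det XS^T|-\frac12\|S\|_F^2$. The best row scaling has $SS^T=I$, and what remains is to maximise the *determinant* of $SX^TXS^T$. Problem (2) maximises the *trace* of the same matrix.

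### D. Stationary points

Both convergence theorems rest on the following dichotomy.

**Proposition 5.** *Suppose that $\|f(D)\|_F\le\theta$ in Model I, or that $f(D)=0$ in Model II. Then either $\|D-\Pi\|\le1/100$ for some $\Pi$, or $J$ has an eigenvalue of at least $2$.*

We fix such a $D$ until the end of Section III-F. Put

$$\rho_i=\|Ve_i\|_\infty+\|n_i\|_\infty,\qquad q_i=P(y_i),\qquad \ell_i=q_i/\|y_i\|_\infty.$$

We call $\ell_i\in\{\pm u_1,\dots,\pm u_K\}$ the *signed label*, and set it to $u_1$ if $y_i=0$. For $i\in\mathcal C_j$, both $Vx_i$ and $y_i$ are within $\rho_i$ of $\xi_ib_j$ in the maximum norm. Hence

$$\|q_i-\xi_im_j\ell_i\|_1\le\rho_i,\qquad \xi_im_j-2\rho_i\le\xi_i\langle\ell_i,b_j\rangle\le\xi_im_j. \tag{11}$$

**Lemma 6.** *We have $F(W)\le5K$, $\sum_i\mathbb Ee_ie_i^T\preceq\theta^2I$ and $\sum_i\mathbb E\rho_i^2\le\gamma^2$. In Model I we also have $\|V\|_F\le3K$ and $r(D)\le8K$.*

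*Proof:* In Model I, convexity and (8) give

$$\frac{\|W\|_F^2}{2K}\le F(W)\le F(0)+\langle W,D+f\rangle\le\frac{3K}2+\|W\|_F.$$

Thus $\|W\|_F\le3K$ and $F(W)\le5K$. Also $\|T(D)\|_F\le\|W\|_F+\tau K$, so $\|D\|_F\le5K$. The remaining claims follow from $3\varepsilon\le\theta$ and

$$\sum_i\|Ve_i\|^2\le9\varepsilon^2\|V\|_F^2=O(c^2),\qquad\sum_i\mathbb E\|n_i\|_\infty^2=O(\tau^2K\log K)=O(c_1^2).$$

In Model II, homogeneity gives $2F(W)=\langle W,D\rangle=K$. Row $k$ of $V$ has squared norm at most $\sum_j\mathbb Ey_{jk}^2\le K$. Each entry of $Ve_j$ therefore has standard deviation at most $c/\sqrt{K\log K}$, and $\mathbb E\rho_j^2=O(c^2/K)$. Finally, $K\sigma^2\le\theta^2$. ∎

We record how the clusters are spread over the labels. Let

$$p_{jk}=\sum_{i\in\mathcal C_j}\xi_i^2\Pr(\ell_i=\pm u_k),\qquad Q_j=\sum_{i\in\mathcal C_j}\xi_i^2\,\mathbb E\ell_i,$$

and let $Q$ be the matrix with rows $Q_j$. The rows of $p$ sum to one, and $|Q_{jk}|\le p_{jk}$.

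**Lemma 7.** *For all $j,k,l$:*

*(a) $m_j=1+O(\gamma)$ and $\langle Q_j,b_l\rangle=\delta_{jl}+O(\gamma)$.*

*(b) $p_{jk}=|Q_{jk}|+O(\gamma)$ and $\sum_jp_{jk}=1+O(\gamma)$.*

*(c) $\|Q\|\le1+O(\gamma)$ and $\|D-Q\|=O(\gamma)$.*

*Proof:* We have

$$D=\sum_j\sum_{i\in\mathcal C_j}\xi_iu_j\mathbb Eq_i^T+\sum_i\mathbb Ee_iq_i^T-f. \tag{12}$$

The $q_i$ are 1-sparse and $\sum_i\mathbb E\|q_i\|^2\le10K$. By Cauchy–Schwarz, each row of the second term has $\ell_1$ norm at most $\theta\sqrt{10K}$. Each row of $f$ has $\ell_1$ norm at most $\gamma$. By (11), row $j$ of $D$ is therefore $m_jQ_j$ up to $O(\gamma)$ in $\ell_1$, and $\langle Q_j,b_j\rangle=m_j+O(\gamma)$.

The diagonal of $DV=I$ now reads $1=m_j^2+O(\gamma)m_j$. Hence $m_j=1+O(\gamma)$, and the entries of $DV=I$ give the rest of (a).

The variable $\langle\ell_i,b_j\rangle$ is at most $m_j$, and its weighted mean over $\mathcal C_j$ is $m_j-O(\gamma)$. It is thus non-positive with total weight $O(\gamma)$. One of $\pm u_k$ makes it non-positive, which proves the first part of (b).

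Put $\Lambda_k=\sum_i\mathbb Eq_{ik}^2=\sum_i\mathbb Ey_{ik}q_{ik}$. Then

$$\Lambda_k=1+(Vf)_{kk}+\sum_i\mathbb En_{ik}q_{ik}=1+O(\gamma)+O(\gamma)\Lambda_k^{1/2},$$

because the rows of $V$ have norm $O(\sqrt K)$ by (a). So $\Lambda_k=1+O(\gamma)$. By (11) and the triangle inequality in $L^2$, $(\sum_jm_j^2p_{jk})^{1/2}=\Lambda_k^{1/2}+O(\gamma)$. This completes (b).

The row and column sums of $p$ bound $\|Q\|$ by the Schur test. For the last claim, apply

$$\Big\|\sum\mathbb E\,vv'^T\Big\|^2\le\Big\|\sum\mathbb E\,vv^T\Big\|\,\Big\|\sum\mathbb E\,v'v'^T\Big\|$$

to (12). By (11), the first term is within $\gamma$ of the matrix with rows $m_jQ_j$. The second has norm at most $\theta\max_k\Lambda_k^{1/2}$. ∎

The next lemma says that most features of a cluster have comparable label distributions. For arbitrary data, this is the purpose of the perturbation.

**Lemma 8.** *There is a set $\mathcal G$ of indices with $\xi_i>0$ such that:*

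*(a) $\sum_{i\notin\mathcal G}\xi_i^2\le\gamma^2\|V\|_F^2/K$.*

*(b) $\Pr(\rho_i>\theta\xi_i)\le\gamma/K$ for $i\in\mathcal G$.*

*(c) $\Pr(\ell_{i'}\in\mathcal S)\ge\frac12\Pr(\ell_i\in\mathcal S)-\gamma/K$ for every set $\mathcal S$ of signed labels and all $i,i'\in\mathcal G$ in the same cluster.*

*Proof:* In Model II take all indices. Then (a) and (c) are trivial, and (b) is a Gaussian tail bound.

In Model I put $\eta=c_1^2/(\sqrt K\log K)$. Let $\mathcal G$ consist of the $i$ with $\xi_i>0$ and $\max(\|Ve_i\|_\infty,\|e_i\|)\le\eta\xi_i$. The other indices have total weight at most $9\varepsilon^2(\|V\|_F^2+K)/\eta^2$. Lemma 7(a) gives $\|V\|_F^2\ge K/2$, so (a) follows from (4). Part (b) is again a Gaussian tail bound, since $\theta/\tau=(\gamma/c_1)\sqrt{\log K}$.

For $i\in\mathcal G\cap\mathcal C_j$, we have $y_i/\|x_i\|\sim N(\bar y_i,\tau^2I)$ with $\|\bar y_i-b_j\|_\infty\le3\eta$. If a noise vector produces the signed label $\ell$ when added to $\bar y_i-12\eta\ell$, then it also does so when added to $\bar y_{i'}$. Replacing $\bar y_i$ by $\bar y_i-12\eta\ell$ shifts one coordinate by $12c_1/\sqrt{\log K}$ standard deviations. The likelihood ratio of this shift is at least $\frac12$ outside an event of probability $\gamma/(2K^2)$. Summing over the at most $2K$ elements of $\mathcal S$ gives (c). ∎

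Call cluster $j$ *pure* if $|Q_{jk}|\ge0.9$ for some label $k$. By Lemma 7(b), different pure clusters have different labels. We prove Proposition 5 in two cases.

### E. Case 1: all clusters are pure

Permute the columns of $D$ and change their signs so that $Q_{jj}\ge0.9$ for all $j$. The other entries of row $j$ have absolute sum at most $1-Q_{jj}$. Lemma 7(a) then gives $V_{jj}=1+O(\gamma)$ and $|V_{jl}|\le1/8$ for $l\ne j$.

Consequently $\ell_i=u_j$ whenever $i\in\mathcal C_j$ and $\rho_i<\xi_i/4$. Therefore

$$\sum_j(1-Q_{jj})\le2\sum_i\xi_i^2\Pr(\rho_i\ge\xi_i/4)\le32\gamma^2.$$

So $\|Q-I\|=O(\gamma^2)$, and Lemma 7(c) gives $\|D-I\|\le1/100$.

### F. Case 2: some cluster is not pure

Let $K_0\ge1$ clusters be impure. We find two clusters that share labels and use them to build an unstable direction.

*Step 1: little weight lies outside $\mathcal G$.* Let $D_{11}$ be the submatrix of $D$ indexed by the pure clusters and their labels. The corresponding submatrix of $Q$ has diagonal entries of magnitude at least $0.9$. Its off-diagonal absolute row and column sums are at most $0.1+O(\gamma)$. Hence $\|D_{11}^{-1}\|\le2$.

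Split the rows of $V$ into $V_1$, for the labels of pure clusters, and $V_2$, for the other $K_0$ labels. Lemma 7(a) gives $\|V_2\|_F^2\le2KK_0$. The matrix $D_{11}V_1+D_{12}V_2$ consists of rows of the identity, and $\|D\|\le2$. It follows that

$$\|V\|_F^2=O(KK_0).$$

This also holds if no cluster is pure, since then $V=V_2$.

By Lemma 8(a), the weight outside $\mathcal G$ is $O(\gamma^2)K_0$. Remove from $\mathcal G$ every cluster that has weight more than $\gamma$ outside $\mathcal G$. The total weight outside $\mathcal G$ is now $O(\gamma)K_0$, and every cluster that meets $\mathcal G$ has weight at least $1-\gamma$ in it.

*Step 2: two clusters share labels.* Define

$$p^\circ_{jk}=\sum_{i\in\mathcal G\cap\mathcal C_j}\xi_i^2\Pr(\ell_i=\pm u_k,\ \rho_i\le\theta\xi_i).$$

By Step 1 and Lemma 8(b), $\sum_{j,k}(p_{jk}-p^\circ_{jk})=O(\gamma)K_0$. For impure $j$, Lemma 7(b) gives

$$\sum_{l\ne j}\sum_kp_{jk}p_{lk}=\sum_kp_{jk}\big(1-p_{jk}+O(\gamma)\big)\ge0.1-O(\gamma).$$

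Sum this over the impure $j$. Replacing $p$ by $p^\circ$ reduces the total by only $O(\gamma)K_0$, because the column sums are bounded. Hence there are $j\ne l$ with $\sum_kp^\circ_{jk}p^\circ_{lk}\ge1/(20K)$.

If $p^\circ_{lk}>0$, then (11) gives $|V_{kl}|\ge m_l-2\theta\ge\frac12$. Let $\alpha_j$ be the sum of $p^\circ_{jk}$ over the $k$ with $|V_{kl}|\ge\frac12$, and define $\alpha_l$ with $j$ and $l$ exchanged. Then

$$\alpha_j\alpha_l\ge\frac1{20K},\qquad\alpha_j,\alpha_l\le1. \tag{13}$$

*Step 3: each retained feature can change its label.* By the definition of $\alpha_j$, there are a sign $\varsigma$ and an index in $\mathcal G\cap\mathcal C_j$ for which $\Pr(\varsigma\langle\ell_i,b_l\rangle\ge\frac12)\ge\alpha_j/2$.

By Lemma 7(a), the weighted mean of $\varsigma\langle\ell_i,b_l\rangle$ over $\mathcal G\cap\mathcal C_j$ is $O(\gamma)$. This variable is at least $-1.1$. So some index in $\mathcal G\cap\mathcal C_j$ has $\Pr(\varsigma\langle\ell_i,b_l\rangle\le\frac14)\ge\frac16$.

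Now take any $i\in\mathcal G\cap\mathcal C_j$, and let primes denote an independent copy of $(x_i,n_i)$. By Lemma 8(b), (c) and (13), the event

$$\mathcal E_i=\Big\{\varsigma\langle\ell_i,b_l\rangle\le\tfrac14,\quad\varsigma\langle\ell_i',b_l\rangle\ge\tfrac12,\quad\rho_i,\rho_i'\le\theta\xi_i\Big\}$$

has probability at least $\frac1{13}\cdot\frac{\alpha_j}8$.

*Step 4: changing the label is cheap.* Join the two copies by the path

$$x(t)=\mathbb Ex_i+(x_i-\mathbb Ex_i)\cos t+(x_i'-\mathbb Ex_i)\sin t,\qquad0\le t\le\pi/2.$$

Define $y(t)$ in the same way, and put $q(t)=P(y(t))$. For each $t$, the pair $(x(t),y(t))$ has the law of $(x_i,y_i)$.

The set $\{\rho_i\le\theta\xi_i\}$ is convex and has Gaussian measure above $\frac12$, so it contains the mean. On $\mathcal E_i$, the vectors

$$Vx(t)-\xi_ib_j,\quad y(t)-\xi_ib_j,\quad V\dot x(t),\quad\dot y(t),\quad\ddot y(t) \tag{14}$$

therefore all have maximum norm $O(\theta\xi_i)$. Define

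$$\Delta_i=\mathbb E\Big[\,[xq^T]_0^{\pi/2}-\int_0^{\pi/2}\dot xq^T\,dt\ \Big|\ \mathcal E_i\Big].$$

Let $\mathcal H_i$ be the Hessian of the $i$-th term of $F$. We claim that, for every matrix $\Gamma$,

$$\langle\Gamma,\Delta_i\rangle^2\le O(\theta\xi_i^2/\alpha_j)\,\langle\Gamma,\mathcal H_i\Gamma\rangle. \tag{15}$$

To see this, keep $\mathcal E_i$ fixed, replace $\varphi$ by its convolution with a narrow non-negative smooth bump, and take $q=\nabla\varphi(y)$. After integration by parts, the inner product of $\Gamma$ with the random matrix defining $\Delta_i$ is

$$\int(\Gamma^Tx)^T\nabla^2\varphi(y)\,\dot y\,dt.$$

Multiply by $\mathbf 1_{\mathcal E_i}$, take expectations, and apply Cauchy–Schwarz to the positive semidefinite form $\nabla^2\varphi$. The first factor is at most

$$\mathbb E\int(\Gamma^Tx)^T\nabla^2\varphi(y)\,\Gamma^Tx\,dt=\frac\pi2\langle\Gamma,\mathcal H_i\Gamma\rangle.$$

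The second is $O(\theta\xi_i^2)\Pr(\mathcal E_i)$, because on $\mathcal E_i$ we have $\|q\|_1=O(\xi_i)$ and

$$\int\dot y^T\nabla^2\varphi(y)\,\dot y\,dt=[\langle q,\dot y\rangle]_0^{\pi/2}-\int\langle q,\ddot y\rangle\,dt=O(\theta\xi_i^2).$$

Division by $\Pr(\mathcal E_i)^2$ gives (15) for the smoothed function. Now let the width of the bump tend to zero. The matrix $\Delta_i$ converges by dominated convergence. So does $\mathcal H_i$, once the derivatives are placed on the non-degenerate Gaussian density of $y_i$. This proves (15).

Put $\Delta^{(j)}=\sum_{i\in\mathcal G\cap\mathcal C_j}\Delta_i$. By (15) and Cauchy–Schwarz,

$$\langle\Gamma,\Delta^{(j)}\rangle^2\le O(\theta/\alpha_j)\,\langle\Gamma,\mathcal H\Gamma\rangle. \tag{16}$$

*Step 5: changing both clusters raises the determinant to second order.* Let $|G|_*$ be the sum of the maximum norms of the columns of $G$. Then $|vv'^T|_*=\|v\|_\infty\|v'\|_1$ and $|\operatorname{tr}GG'|\le|G|_*|G'|_*$. By (11) and (14),

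$$\big|V\Delta^{(j)}-b_jg_j^T\big|_*=O(\theta),\qquad g_j=m_j\sum_{i\in\mathcal G\cap\mathcal C_j}\xi_i^2\,\mathbb E[\ell_i'-\ell_i\mid\mathcal E_i].$$

We have $\|g_j\|_1\le3$. The definition of $\mathcal E_i$ gives $|\langle g_j,b_l\rangle|\ge\frac15$, while (11) gives $\langle g_j,b_j\rangle=O(\theta)$.

Construct $\Delta^{(l)}$ and $g_l$ in the same way, and set $\Delta=\sqrt{\alpha_j}\,\Delta^{(j)}\pm\sqrt{\alpha_l}\,\Delta^{(l)}$. For one choice of sign, (9) and (13) give

$$\langle\Delta,\mathcal L\Delta\rangle\ge2\sqrt{\alpha_j\alpha_l}\,|\langle g_j,b_l\rangle\langle g_l,b_j\rangle|-O(\theta)\ge\frac1{100\sqrt K}.$$

By (16), $\langle\Gamma,\Delta\rangle^2\le O(\theta)\langle\Gamma,\mathcal H\Gamma\rangle$ for all $\Gamma$. Hence $\Delta=\mathcal H^{1/2}\Omega$ for some $\Omega$ with $\|\Omega\|_F^2=O(\gamma/\sqrt K)$. The Rayleigh quotient of $\mathcal H^{1/2}\mathcal L\mathcal H^{1/2}$ at $\Omega$ is thus at least a constant multiple of $1/\gamma$, which exceeds $2$. This proves Proposition 5. ∎

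### G. Convergence for Gaussian features

*Proof of Theorem 2(a):* By Proposition 5 and (7), $J$ has an eigenvalue $\lambda_0\ge2$, with eigenvector $\Delta_0$ say. It remains to treat the Jacobian $\tilde J$ of $\tilde T$.

Let $\mathcal P\Delta=D\operatorname{diag}(V\Delta)$, which is a projection. Differentiating (3) at the fixed point gives $\tilde J-I=(I-\frac12\mathcal P)(J-I)$. The inverse of $I-\frac12\mathcal P$ is $I+\mathcal P$. So $\lambda$ is an eigenvalue of $\tilde J$ exactly when $\mathcal L(J-\lambda I-(\lambda-1)\mathcal P)$ is singular. This operator is symmetric, with quadratic form

$$\langle\mathcal L\Delta,\mathcal H\mathcal L\Delta\rangle+\lambda\operatorname{tr}\big((V\Delta)^2\big)+(\lambda-1)\|\operatorname{diag}(V\Delta)\|_F^2.$$

Let $d=K(K+1)/2$. At $\lambda=\lambda_0$, the sum of the first two terms is positive definite on the $d$-dimensional space where $V\Delta$ is symmetric, and it has $\Delta_0$ in its kernel. The whole form is therefore non-negative on a space of dimension $d+1$.

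For large $\lambda$, the form is negative definite on the space where $V\Delta$ is antisymmetric, which has codimension $d$. Its $(d+1)$-th largest eigenvalue thus vanishes at some $\lambda\ge\lambda_0$. ∎

*Proof of Theorem 2(b):* Choose an open superlevel set $\mathcal X$ of $\Phi$ that contains the given compact set. By (8), its closure is a compact set of invertible matrices. For small $\mu$, Lemma 4 shows that each step from $\mathcal X$ raises $\Phi$ by at least a fixed multiple of $\|f\|_F^2$. Hence $\mathcal X$ is invariant, and every accumulation point $D_\infty$ of an orbit is a fixed point.

We next show that the orbit converges. The function $F$ is real analytic, being an integral of $\varphi$ against Gaussian densities whose parameters are analytic in $W$. Its Hessian is positive definite. Indeed, freezing the labels gives a quadratic lower bound on $F$ that touches it at $W$. This quadratic is positive definite, since every label has positive probability and the features have a density.

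By the inverse function theorem, $\Phi$ is analytic near $D_\infty$. In that neighbourhood,

$$\nabla\Phi(D)=\nabla F^*(T(D))-\nabla F^*(D)$$

is bounded by a multiple of $\|f(D)\|_F$. As in [19], the Łojasiewicz inequality now gives $\beta\in(0,1)$ and $C'$ such that, near $D_\infty$,

$$\|D_{t+1}-D_t\|_F\le C'\Big[\big(\Phi(D_\infty)-\Phi(D_t)\big)^\beta-\big(\Phi(D_\infty)-\Phi(D_{t+1})\big)^\beta\Big].$$

This sum telescopes. An orbit that comes close enough to $D_\infty$ therefore stays close and converges.

Finally we use [20, Theorem 2]: for a $C^1$ self-map with everywhere non-singular derivative, almost no orbit converges to a fixed point that has an eigenvalue of modulus greater than one. The derivative $I+\mu(J-I)$ is non-singular on $\mathcal X$ for small $\mu$. At every incorrect fixed point it has an eigenvalue of at least $1+\mu$. ∎

### H. Convergence for arbitrary features

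We now work in Model I. Differentiating the density of $Z$ shows that the first three derivatives of $F$ are bounded by $\mathrm{poly}$ wherever $\|W\|_F\le\mathrm{poly}$. A step is skipped with probability at most $\mu^3$. Put $\psi(D)=\min\{1,\|f(D)\|_F^2\}$.

We first show that the iterates are nearly stationary most of the time. We then show that they cannot remain so near a saddle.

**Lemma 9.** *All iterates are invertible, and for every $n$,*

$$\sum_{t<n}\mathbb E\psi(D_t)\le\mathrm{poly}\cdot(n\sqrt\mu+L_0/\mu).$$

*Proof:* Let $\kappa=\sqrt\mu$ and $F_\kappa=F+\frac\kappa2\|\cdot\|_F^2$. Define $\Phi_\kappa$ and $\operatorname{gap}_\kappa$ with $F_\kappa$ in place of $F$. The gradient of $F_\kappa^*$ is $1/\kappa$-Lipschitz, and (8) gives

$$\tfrac14\|D\|_F^2-\tfrac K2\le F_\kappa^*(D)\le\tfrac K2\|D\|_F^2. \tag{17}$$

Hence $\sup\Phi_\kappa-\Phi_\kappa(D_0)\le L_0$. Write $r=r(D)$, and note that $r\ge2\sqrt K$. By (17) and convexity, $W_*=\nabla F_\kappa^*(D)$ satisfies $\|W_*\|_F\le\mathrm{poly}\cdot r$.

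Write one step as $D^+=D+\mu\omega\Delta$, with $\Delta=0$ if the step is skipped. Then

$$\|\Delta\|_F\le2r\mu^{-1/4},\qquad\mathbb E\|\Delta\|_F^2\le4r^2,\qquad\|\mathbb E\Delta-(\nabla F_\kappa(W)-D)\|_F\le2\kappa r.$$

Since $\omega r^2\le100K^2$, we have $\|\mu\omega V\Delta\|_F\le\frac12$. So $D^+$ is invertible, and (10) gives

$$\mathbb E\Phi_\kappa(D^+)-\Phi_\kappa(D)\ge\mu\omega\langle W-W_*,\mathbb E\Delta\rangle-4\mu^2\omega^2r^2\Big(r^2+\frac1{2\kappa}\Big).$$

By convexity, $\langle W-W_*,\nabla F_\kappa(W)-D\rangle\ge\operatorname{gap}_\kappa(D)$. The expected gain is therefore at least

$$\mu\,\omega\operatorname{gap}_\kappa(D)-\mathrm{poly}\cdot\mu^{3/2}.$$

If $r>10K$, then (8) and (17) give $\operatorname{gap}_\kappa\ge r^2/(4K)-3K/2\ge r^2/(5K)$. In this case $\omega\operatorname{gap}_\kappa\ge1$.

If $r\le10K$, then $\omega=1$. The second part of Lemma 4, applied to $F_\kappa$, gives $\operatorname{gap}_\kappa\ge\|f+\kappa W\|_F^2/\mathrm{poly}$.

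In both cases the expected gain is at least $\mu\psi(D)/\mathrm{poly}-\mathrm{poly}\cdot\mu^{3/2}$. Summing over $t$ proves the lemma. ∎

**Lemma 10.** *Let $n_0=\lceil\mu^{-1}\log(1/\mu)\rceil$. Suppose the algorithm is started at an incorrect $D$ with $\|f(D)\|_F\le\theta$. Then*

$$\frac1{n_0}\sum_{t<n_0}\mathbb E\psi(D_t)\ge\frac{\mu^{1/4}}{\mathrm{poly}\cdot\log^2(1/\mu)}.$$

*Proof:* Consider the Frobenius ball of radius $R=\mu^{1/8}$ about $D$. By Lemma 6, on this ball $\omega=1$, $\|f\|_F\le1$, and the first two derivatives of $f$ are bounded by $\mathrm{poly}$. We show that the iterates leave the ball within $n_0$ steps with probability at least $1/\mathrm{poly}$.

*The linear part.* Let $\lambda$ be the largest eigenvalue of $J$ at $D$. By Proposition 5, $2\le\lambda\le\mathrm{poly}$. Put $\mathcal A=J-I$ and $\nu=1+\mu(\lambda-1)$. We have

$$\|(I+\mu\mathcal A)^t\|\le\mathrm{poly}\cdot\nu^t. \tag{18}$$

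To see this, let $g(z)=(1-\mu+\mu z)^t$ and $h(z)=(g(z)-g(0))/z$. Then

$$g(J)=g(0)I+\mathcal H^{1/2}h(\mathcal H^{1/2}\mathcal L\mathcal H^{1/2})\mathcal H^{1/2}\mathcal L.$$

The function $g$ is non-decreasing and convex on an interval containing zero and the spectrum. So $0\le h\le\nu^t$ on the spectrum, which gives (18).

*The noise.* Let $\Theta$ be a unit left eigenvector of $J$ for $\lambda$, so that $\mathcal L\mathcal H\Theta=\lambda\Theta$. Then $\|\mathcal H\Theta\|_F\ge2/(9K^2)$ at $D$, and $\|\mathcal H\Theta\|_F\ge1/(9K^2)$ throughout the ball.

At a point of the ball, let $\zeta=\hat X\bar S^T-T$ be the error of an update in which no $Z$ is skipped. It has mean zero and fourth moment at most $\mathrm{poly}$. Gaussian integration by parts gives $\mathbb E[Z\langle\Theta,\zeta\rangle]=\tau\mathcal H\Theta$. By Bessel's inequality,

$$\mathbb E\langle\Theta,\zeta\rangle^2\ge\tau^2\|\mathcal H\Theta\|_F^2\ge1/\mathrm{poly}. \tag{19}$$

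*An auxiliary process.* Let $\pi$ project onto the ball of radius $R$ about zero. The map $\mathcal N(Y)=f(D+\pi Y)-\mathcal A\pi Y$ has Lipschitz constant $\mathrm{poly}\cdot R$. Define

$$Y_{t+1}=Y_t+\mu\big(\mathcal AY_t+\mathcal N(Y_t)+\zeta_t\big),\qquad Y_0=0,$$

where $\zeta_t$ is the update error at $D+\pi Y_t$. Unless a step is skipped, $Y_t=D_t-D$ up to and including the first exit from the ball. A skip occurs within $n_0$ steps with probability at most $\mu$.

Let $\bar Y_t$ solve the same recursion with $\zeta_t=0$. Then

$$Y_t-\bar Y_t=\mu\sum_{s<t}(I+\mu\mathcal A)^{t-1-s}\big(\zeta_s+\mathcal N(Y_s)-\mathcal N(\bar Y_s)\big). \tag{20}$$

Put $z_t=\nu^{-t}(\mathbb E\|Y_t-\bar Y_t\|_F^2)^{1/2}$. Orthogonality of martingale increments and (18) give

$$z_t\le\mathrm{poly}\cdot\Big(\sqrt\mu+R\mu\sum_{s<t}z_s\Big).$$

Since $\mathrm{poly}\cdot R\mu n_0\le\frac12$, induction yields $z_t\le\mathrm{poly}\cdot\sqrt\mu$ for $t\le n_0$.

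*Escape.* Taking the inner product of (20) with $\Theta$ gives

$$\nu^{-n_0}\langle\Theta,Y_{n_0}\rangle=a+\mathcal M+\mathcal R,\qquad\mathcal M=\mu\sum_{s<n_0}\nu^{-s-1}\langle\Theta,\zeta_s\rangle.$$

Here $a$ is deterministic and $\mathbb E\mathcal R^2\le\mathrm{poly}\cdot(R\mu n_0)^2\mu$. By (19), $\mathbb E\mathcal M^2\ge\mu/\mathrm{poly}$. By Burkholder's inequality, $\mathbb E\mathcal M^4\le\mathrm{poly}\cdot\mu^2$.

Apply the Paley–Zygmund inequality to $(a+\mathcal M)^2$ and Markov's inequality to $\mathcal R^2$. With probability at least $1/\mathrm{poly}$, we obtain $|a+\mathcal M+\mathcal R|\ge\sqrt\mu/\mathrm{poly}$. Since $\nu^{n_0}\ge\mu^{-1/2}$, this implies $\|Y_{n_0}\|_F>R$.

By Doob's inequality, the partial sums $\mu\sum_s\zeta_s$ stay below $R/2$ in norm up to time $n_0$, except with probability $\mathrm{poly}\cdot\mu^2n_0/R^2$. Thus, with probability at least $1/\mathrm{poly}$, no step is skipped, the algorithm exits at a time $t_*\le n_0$, and

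$$\mu\sum_{t<t_*}\|f(D_t)\|_F\ge R/2.$$

On this event, Cauchy–Schwarz gives $n_0^{-1}\sum_{t<n_0}\psi(D_t)\ge R^2/(2\mu n_0)^2$. ∎

*Proof of Theorem 1:* An incorrect iterate either has $\psi(D_t)\ge\theta^2$ or satisfies the hypothesis of Lemma 10. By Markov's inequality and the Markov property,

$$\Pr(D_t\text{ is not correct})\le\frac{\mathbb E\psi(D_t)}{\theta^2}+\mathrm{poly}\cdot\frac{\log^2(1/\mu)}{\mu^{1/4}}\cdot\frac1{n_0}\sum_{s=t}^{t+n_0-1}\mathbb E\psi(D_s).$$

Average over $t<n$, and apply Lemma 9 to the first $n+n_0\le2n$ iterates. Since $L_0/\mu\le n\sqrt\mu$, the average is at most $\mathrm{poly}\cdot\mu^{1/4}\log^2(1/\mu)$. This is at most $\mu^{1/5}$ when $C$ is large enough. ∎

## IV. A worst-case data set

*Proof of Theorem 3:* Let $H$ be an orthogonal matrix with entries $\pm K^{-1/2}$ and columns $h_k$. Take the $K^2$ features

$$x_{jk}=K^{-1/2}u_j+\varepsilon H_{jk}h_k,$$

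where $j$ is the true cluster. Then $\sigma_K(X^\star)=1$, $EE^T=\varepsilon^2I$ and $XX^T=vI$ with $v=1+2\varepsilon K^{-1/2}+\varepsilon^2$. Up to a rotation, $B=v^{-1/2}I$, so all features are clean.

The entries of $H^Tx_{jk}$ have magnitude $1/K$, except for entry $k$, which has magnitude $(1+\varepsilon\sqrt K)/K$. Put

$$a=(K^{-1/2}+\varepsilon)/\sqrt v,\qquad\lambda=(1+\varepsilon\sqrt K)^{-2},\qquad D_0=aH.$$

Every $D=D_0(I+\Delta)$ with small $\Delta$ gives label $k$ to $x_{jk}$, and so splits each true cluster equally.

The reduced features with label $k$ have second moment matrix $a^2[\lambda I+(1-\lambda)h_kh_k^T]$. With the labels held fixed, the mean update direction for $\Delta$ is therefore

$$-\Delta-\lambda\Delta^T-(1-\lambda)\operatorname{diag}\Delta+O(\|\Delta\|_F^2). \tag{21}$$

Its inner product with $\Delta$ is at most $-(1-\lambda)\|\Delta\|_F^2+O(\|\Delta\|_F^3)$. This proves (a).

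For (b), let $\varepsilon=1/K$, so that $1-\lambda\ge K^{-1/2}$. Consider $\|\Delta\|_F\le\delta=c'K^{-2}$, where $c'$ is a small absolute constant. The perturbed coefficients of $x_{jk}$ are proportional to

$$(I+\Delta)^{-1}H^Tx_{jk}+a\tau Z^Tx_{jk}.$$

At $\Delta=Z=0$, entry $k$ leads by $K^{-3/2}$. The matrix $\Delta$ changes the entries by $O(c'K^{-5/2})$. The random term has entries with standard deviation at most $4c_1K^{-3/2}/\sqrt{\log K}$.

For small $c_1$, the probability that any label changes is thus below any prescribed inverse power of $K$. By Cauchy–Schwarz, the same holds for the resulting change in the mean direction (21). Hence, for small $\mu$, the quantity $\|\Delta\|_F^2$ has drift at most $-\mu/\mathrm{poly}$ on the shell $\delta/2\le\|\Delta\|_F\le\delta$. Its increments are at most $\mathrm{poly}\cdot\mu^{3/4}$ in magnitude.

By Azuma's inequality, an outward crossing of the shell between two given times has probability at most $\exp(-\mu^{-1/2}/\mathrm{poly})$. A union bound over pairs of times up to $\mu^{-2}$ completes the proof. ∎

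## V. Conclusions

Assigning features by their joint least-squares coefficients replaces a trace objective by a determinant. For separated clusters this removes all stable wrong fixed points, once the assignments are slightly smoothed. Condition (4) answers the recovery question of [1] for a damped and perturbed form of its least-squares algorithm, with no seeding and no distributional assumption.

The results have limits. The centres must be linearly independent, and the analysis uses the rescaling in (3). For the undamped iteration we prove that wrong fixed points are unstable, but we do not exclude cycles. The polynomial bound on the number of iterations has large degree, and we have not tested practical step sizes. It remains open whether a perturbation level that adapts during the run can reach relative noise of order $K^{-1/2}$, which is attainable with a dedicated initialisation [3].

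## References

[1] T. Blumensath, "Directional clustering through matrix factorisation," *IEEE Trans. Neural Networks and Learning Systems*, vol. 27, 2016.

[2] A. Kumar and R. Kannan, "Clustering with spectral norm and the k-means algorithm," in *Proc. FOCS*, 2010.

[3] P. Awasthi and O. Sheffet, "Improved spectral-norm bounds for clustering," in *Proc. APPROX-RANDOM*, 2012.

[4] Y. Lu and H. H. Zhou, "Statistical and computational guarantees of Lloyd's algorithm and its variants," arXiv:1612.02099, 2016.

[5] W. Qian, Y. Zhang, and Y. Chen, "Structures of spurious local minima in k-means," arXiv:2002.06694, 2020.

[6] C. Jin, Y. Zhang, S. Balakrishnan, M. J. Wainwright, and M. I. Jordan, "Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences," in *Proc. NeurIPS*, 2016.

[7] J. Hong, W. Qian, Y. Chen, and Y. Zhang, "A geometric approach to k-means," arXiv:2201.04822, 2022.

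[8] J. Xu, D. Hsu, and A. Maleki, "Global analysis of expectation maximization for mixtures of two Gaussians," in *Proc. NeurIPS*, 2016.

[9] "Global convergence of EM for univariate Gaussian mixtures with free weights," arXiv:2612.34252, 2026.

[10] M. Zhou, W. Xu, M. Fazel, and S. S. Du, "Global convergence of gradient EM for over-parameterized Gaussian mixtures," arXiv:2506.06584, 2025.

[11] J. Voss, M. Belkin, and L. Rademacher, "The hidden convexity of spectral clustering," arXiv:1403.0667, 2014.

[12] Y. Kong, "Information elicitation meets clustering," arXiv:2110.00952, 2021.

[13] S. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, 1997.

[14] K. Bredies, D. A. Lorenz, and P. Maass, "A generalized conditional gradient method and its connection to an iterative shrinkage method," *Computational Optimization and Applications*, vol. 42, 2009.

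[15] C. Jin, L. T. Liu, R. Ge, and M. I. Jordan, "On the local minima of the empirical risk," in *Proc. NeurIPS*, 2018.

[16] R. Ge, F. Huang, C. Jin, and Y. Yuan, "Escaping from saddle points: Online stochastic gradient for tensor decomposition," in *Proc. COLT*, 2015.

[17] H. Daneshmand, J. Kohler, A. Lucchi, and T. Hofmann, "Escaping saddles with stochastic gradients," in *Proc. ICML*, 2018.

[18] G. Pisier, "Probabilistic methods in the geometry of Banach spaces," in *Probability and Analysis*, Lecture Notes in Mathematics, vol. 1206. Springer, 1986.

[19] P.-A. Absil, R. Mahony, and B. Andrews, "Convergence of the iterates of descent methods for analytic cost functions," *SIAM Journal on Optimization*, vol. 16, 2005.

[20] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Mathematical Programming*, vol. 176, 2019.
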